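# A Short Proof of the Relations Between Nonsmooth Constraint Qualification Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Asadi and Soleimani-damaneh established a system of implications between twenty constraint qualifications for finitely many locally Lipschitz inequality constraints. Half of the conditions use Clarke's generalized gradient in a Banach space, and half use Mordukhovich's subdifferential in an Asplund space. We give a short proof of all these implications in nonzero spaces, under the original convexity and weak\* closedness hypotheses where those apply. The eight linearizing cones involved reduce to four, each defined by the sign of Clarke's directional derivative. Consequently, in Asplund spaces, nine of the ten Mordukhovich conditions coincide with their Clarke counterparts. The proof invokes no mean value theorem and no closed graph property of a subdifferential.

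**Keywords** Constraint qualification · Clarke's generalized gradient · Mordukhovich's subdifferential · Asplund space · Alternative theorems

**Mathematics Subject Classifications (2020)** 49J52 · 90C46 · 46A22

## 1 Introduction

Constraint qualifications connect the geometry of a feasible set with first-order information about the constraints. For differentiable problems, the relations between the Slater, linear independence, Cottle, Zangwill, Kuhn–Tucker and Abadie conditions are classical [2, Chapter 5]. Nonsmooth versions have been studied by many authors (see, e.g., [4, 8, 10, 13]). Asadi and Soleimani-damaneh [1] formulated twenty such conditions with the Clarke and Mordukhovich subdifferentials. Their main result, [1, Theorem 9], is a ten-part list of implications between these conditions. The only earlier proof of the full list that we know is theirs. It treats the two subdifferentials in parallel, applies a mean value theorem in four parts, and repeatedly passes to weak\* limits of subgradients.

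We prove the same list by working with directions instead. The conditions ask only about the sign of the largest or the smallest value of $\langle\zeta,d\rangle$ over a subdifferential. In an Asplund space these extreme values are attained and are the same for both subdifferentials, so the two parallel arguments become one. The mean value arguments are replaced by a single descent property, read off from the definition of Clarke's derivative. The whole proof uses one extraction of a subsequence and one separation argument.

The ingredients are not new. The chain of feasible, attainable and tangent directions comes from the smooth theory [2] and is used in [1], as are the perturbation in Step 2 and the separation in Step 3 below. The descent property underlies the usual treatment of hypertangents [4, Section 2.4], and directional derivatives are a standard language for nonsmooth qualifications [10, 13]. Lemma 4 is a quick consequence of the theory of Mordukhovich and Shao [11, 12]; see [9] for related duality formulas. Our contribution is the reduction of the whole theorem to these facts.

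Section 2 collects the tools. Section 3 gives brief proofs of the alternative theorems of [1]. Section 4, which does not depend on Section 3, contains the main theorem and its proof.

## 2 Preliminaries

All spaces are real. We write $X$ for a Hausdorff locally convex space and $E\neq\{0\}$ for a Banach space. *Whenever Mordukhovich's subdifferential occurs, $E$ is assumed to be Asplund.* As in [1], dual spaces carry the weak\* topology, and closedness in a dual space refers to that topology.

Let $h:E\to\mathbb R$ be locally Lipschitz. Clarke's directional derivative and generalized gradient are

$$h^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+td)-h(y)}{t},\qquad \partial_{\mathrm C}h(x)=\{\zeta\in E^*:\langle\zeta,d\rangle\le h^\circ(x;d)\ \ \forall d\in E\}.$$

Mordukhovich's subdifferential $\partial_{\mathrm M}h(x)$ consists of all $\zeta\in E^*$ such that $(\zeta,-1)$ is a limiting normal to the epigraph of $h$ at $(x,h(x))$. We need only its description by Fréchet subgradients, given in Theorem 2. Recall that $\eta\in\widehat\partial h(y)$ means

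$$\liminf_{z\to y}\frac{h(z)-h(y)-\langle\eta,z-y\rangle}{\|z-y\|}\ge0 .$$

In particular, $\|\eta\|\le L$ if $h$ is $L$-Lipschitz near $y$.

We use the following three textbook results.

**Theorem 1** [4, Propositions 2.1.1 and 2.1.2] *The function $h^\circ(x;\cdot)$ is finite, sublinear and continuous. The set $\partial_{\mathrm C}h(x)$ is nonempty, convex and weak\* compact, and $h^\circ(x;d)=\max\{\langle\zeta,d\rangle:\zeta\in\partial_{\mathrm C}h(x)\}$.*

**Theorem 2** *Let $E$ be Asplund.*

(a) [11, Theorem 2.34] *$\partial_{\mathrm M}h(x)$ is the set of weak\* limits of sequences $\eta_k\in\widehat\partial h(x_k)$ with $x_k\to x$.*

(b) [11, Theorem 3.57] *$\partial_{\mathrm C}h(x)$ is the weak\* closed convex hull of $\partial_{\mathrm M}h(x)$.*

(c) [5, Chapter XIII] *Every bounded sequence in $E^*$ has a weak\* convergent subsequence.*

**Theorem 3** (Hahn–Banach separation) *If $K\subseteq X^*$ is nonempty, convex and weak\* closed, and $x^*\notin K$, then $\langle x^*,x\rangle<\inf_{\zeta\in K}\langle\zeta,x\rangle$ for some $x\in X$.*

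The set $\partial_{\mathrm M}h(x)$ need not be weak\* closed (see [3] and [11, Example 3.61]). Nevertheless, each $d\in E$ attains its maximum on it.

**Lemma 4** *If $E$ is Asplund, then $h^\circ(x;d)=\max\{\langle\zeta,d\rangle:\zeta\in\partial_{\mathrm M}h(x)\}$ for all $x,d\in E$.*

*Proof* By Theorems 1 and 2(b), the supremum equals $s=h^\circ(x;d)$. So for each $k$ some element of $\partial_{\mathrm M}h(x)$ exceeds $s-1/k$ at $d$. By Theorem 2(a), there are $x_k$ and $\eta_k\in\widehat\partial h(x_k)$ with

$$\|x_k-x\|<1/k,\qquad \langle\eta_k,d\rangle>s-1/k.$$

Since $h$ is Lipschitz near $x$, the sequence $(\eta_k)$ is bounded. By Theorem 2(c), a subsequence converges weak\* to some $\zeta$. Then $\langle\zeta,d\rangle\ge s$, and $\zeta\in\partial_{\mathrm M}h(x)$ by Theorem 2(a). □

**Lemma 5** (a) *If $h^\circ(x;v)<0$, then $h(y+tw)<h(y)$ for all $(y,w)$ near $(x,v)$ and all small $t>0$.*

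(b) *If $h$ is convex, then $h^\circ(x;d)\le h(x+d)-h(x)$ for all $d\in E$.*

*Proof* (a) Let $L$ be a Lipschitz constant of $h$ near $x$. Replacing $v$ by $w$ changes the quotient $(h(y+tv)-h(y))/t$ by at most $L\|w-v\|$. Hence the upper limit of the new quotient as $(y,w,t)\to(x,v,0^+)$ is $h^\circ(x;v)<0$.

(b) For $0<t\le1$, convexity gives $(h(y+td)-h(y))/t\le h(y+d)-h(y)$. Let $y\to x$ and $t\downarrow0$. □

Throughout, the symbol $\bullet$ stands for either $\mathrm C$ or $\mathrm M$.

**Definition 1** The function $h$ is *$\bullet$-pseudo-convex at $x$* if $h(y)\ge h(x)$ whenever $\langle\zeta,y-x\rangle\ge0$ for some $\zeta\in\partial_\bullet h(x)$. These two properties are called CPC and MPC in [1].

## 3 Infinite Alternative Theorems

For completeness, we derive Theorems 6–8 of [1] from Theorem 3. The first argument is that of [1]. The second is the classical homogenization of a linear system (cf. [6, 7]), which removes the case distinctions made in [1]. Here $\operatorname{cone}W$ is the convex cone generated by $W\cup\{0\}$.

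**Theorem 6** *Let $x_j^*\in X^*$ for $j\in J_1\cup J_2\cup J_3$, where $J_1\ne\emptyset$. Suppose that*

$$K=\operatorname{conv}\{x_j^*:j\in J_1\}+\operatorname{cone}\{x_j^*:j\in J_2\}+\operatorname{span}\{x_j^*:j\in J_3\}$$

*is weak\* closed. Then $0\notin K$ if and only if there is $x\in X$ such that $\langle x_j^*,x\rangle$ is positive for $j\in J_1$, nonnegative for $j\in J_2$, and zero for $j\in J_3$.*

*Proof* Such an $x$ is positive on $K$, so $0\notin K$. Conversely, if $0\notin K$, Theorem 3 gives an $x$ that is positive on $K$. For $i\in J_1$, the set $K$ contains $x_i^*$, the rays $x_i^*+\mathbb R_+x_j^*$ with $j\in J_2$, and the lines $x_i^*+\mathbb Rx_j^*$ with $j\in J_3$. This forces the stated signs. □

**Theorem 7** *Let $W=\{(x_j^*,\alpha_j):j\in J\}\subseteq X^*\times\mathbb R$ and $(y^*,\beta)\in X^*\times\mathbb R$.*

(a) *The system $\langle x_j^*,x\rangle\ge\alpha_j$ $(j\in J)$ is solvable if and only if $(0,1)\notin\operatorname{cl}\operatorname{cone}W$.*

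(b) *It has a solution with $\langle y^*,x\rangle<\beta$ if and only if both $(0,1)\notin\operatorname{cl}\operatorname{cone}W$ and $(y^*,\beta)\notin\operatorname{cl}\operatorname{cone}(W\cup\{(0,-1)\})$.*

*Proof* Pair $(x^*,\alpha)$ with $(x,t)\in X\times\mathbb R$ by $\langle x^*,x\rangle-\alpha t$. By Theorem 3, a point lies outside the closed convex cone generated by a set exactly when some $(x,t)$ is negative at the point and nonnegative on the set. Consider the convex cone

$$Q=\{(x,t):t\ge0,\ \langle x_j^*,x\rangle\ge\alpha_jt\ \ \forall j\in J\}.$$

The first non-membership says that some $u\in Q$ satisfies $t>0$. Dividing by $t$ gives (a). The second says that some $v\in Q$ satisfies $\langle y^*,x\rangle<\beta t$. If both hold, then $v+\varepsilon u\in Q$ satisfies both strict inequalities for small $\varepsilon>0$, and dividing by $t$ gives the required solution. Conversely, a solution $x$ as in (b) provides $u=v=(x,1)$. □

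## 4 Constraint Qualification Conditions

Let $C\subseteq E$, and let $g_1,\dots,g_m:E\to\mathbb R$ be locally Lipschitz. The set $C$ is convex in [1], but we do not need this. Put

$$S=\{x\in C:g_i(x)\le0,\ i=1,\dots,m\}.$$

Fix $x^0\in S$ and let $I=\{i:g_i(x^0)=0\}$. The linearizing cones of [1] are

$$\begin{aligned}
G_\bullet&=\{d:\langle\zeta,d\rangle<0\ \text{ for all } i\in I\text{ and all }\zeta\in\partial_\bullet g_i(x^0)\},\\
H_\bullet&=\{d:\text{for each } i\in I,\ \langle\zeta,d\rangle<0\ \text{ for some }\zeta\in\partial_\bullet g_i(x^0)\},
\end{aligned}$$

together with $G'_\bullet$ and $H'_\bullet$, which are defined in the same way with $\le$ in place of $<$. The cones of feasible directions, attainable directions and tangents are

$$\begin{aligned}
D&=\{d\ne0:x^0+td\in S\text{ for all small }t>0\},\\
A&=\Big\{d\ne0:\exists\,\alpha:\mathbb R\to E,\ \alpha(0)=x^0,\ \alpha(t)\in S\text{ for all small }t>0,\ d=\lim_{t\downarrow0}\tfrac{\alpha(t)-x^0}{t}\Big\},\\
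T&=\{d:\exists\,\lambda_k>0,\ x_k\in S,\ x_k\to x^0,\ \lambda_k(x_k-x^0)\to d\}.
\end{aligned}$$

Eighteen of the twenty conditions come in the following pairs.

| Condition | $\bullet=\mathrm C$ | $\bullet=\mathrm M$ |
|---|---|---|
| $C$ is open, each $g_i$ $(i\in I)$ is $\bullet$-pseudo-convex at $x^0$, and some $\bar x\in S$ has $g_i(\bar x)<0$ for all $i\in I$ | SCCQ | SMCQ |
| $C$ is open and $\operatorname{cl}G_\bullet=G'_\bullet$ | CCCQ | CMCQ |
| $\operatorname{cl}D=G'_\bullet$ | ZCCQ | ZMCQ |
| $\operatorname{cl}A=G'_\bullet$ | KTCCQ | KTMCQ |
| $T=G'_\bullet$ | ACCQ | AMCQ |
| $C$ is open and $\operatorname{cl}H_\bullet=H'_\bullet$ | CQ-1 | CQ-5 |
| $\operatorname{cl}D=H'_\bullet$ | CQ-2 | CQ-6 |
| $\operatorname{cl}A=H'_\bullet$ | CQ-3 | CQ-7 |
| $T=H'_\bullet$ | CQ-4 | CQ-8 |

Write $K_\bullet=\operatorname{conv}\bigcup_{i\in I}\partial_\bullet g_i(x^0)$. The remaining two conditions are:

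**LICCQ** $C$ is open and $0\notin\sum_{i\in I}u_i\,\partial_{\mathrm C}g_i(x^0)$ for every nonzero $u\in\mathbb R^I$.

**LIMCQ** $C$ is open and $0\notin K_{\mathrm M}$.

Parts (i)–(x) of the next theorem constitute [1, Theorem 9]. The final assertion comes out of our proof.

**Theorem 8** *Let $E\ne\{0\}$ be a Banach space, assumed Asplund in every statement that involves a Mordukhovich condition. Then:*

(i) *SCCQ ⟹ CCCQ ⟹ CQ-1.*

(ii) *SCCQ ⟹ SMCQ ⟹ CMCQ ⟹ CQ-5.*

(iii) *LICCQ ⟹ CCCQ.*

(iv) *LICCQ ⟹ LIMCQ.*

(v) *If $K_{\mathrm M}$ is weak\* closed, then LIMCQ ⟹ CMCQ.*

(vi) *CCCQ ⟹ CMCQ.*

(vii) *CQ-2 ⟹ CQ-3 ⟹ CQ-4.*

(viii) *CQ-6 ⟹ CQ-7 ⟹ CQ-8.*

(ix) *If $g_i$ is convex for each $i\in I$, then CCCQ ⟹ ZCCQ ⟹ KTCCQ ⟹ ACCQ.*

(x) *If $g_i$ is convex for each $i\in I$, then CMCQ ⟹ ZMCQ ⟹ KTMCQ ⟹ AMCQ.*

*Moreover, if $E$ is Asplund, the two conditions in each row of the table are equivalent.*

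*Proof* Put $p_i=g_i^\circ(x^0;\cdot)$.

*Step 1: the two columns coincide.* By Theorem 1 and Lemma 4, $\langle\zeta,d\rangle$ has maximum $p_i(d)$ and minimum $-p_i(-d)$ on $\partial_\bullet g_i(x^0)$, and both are attained. So the cones do not depend on $\bullet$, and we drop the subscript:

$$\begin{aligned}
G&=\{d:p_i(d)<0\ \ \forall i\in I\},& G'&=\{d:p_i(d)\le0\ \ \forall i\in I\},\\
H&=\{d:p_i(-d)>0\ \ \forall i\in I\},& H'&=\{d:p_i(-d)\ge0\ \ \forall i\in I\}.
\end{aligned}$$

In particular, $G$ is open, while $G'$ and $H'$ are closed cones containing $0$. Likewise, for $i\in I$, either kind of pseudo-convexity of $g_i$ at $x^0$ means

$$g_i(x)<0\ \Longrightarrow\ p_i(x-x^0)<0. \tag{1}$$

This proves the final assertion and (vi). It also reduces (ii), (viii) and (x) to (i), (vii) and (ix), respectively.

*Step 2: part (i).* Suppose $e\in G$. For $i\in I$, $d\in E$ and $\varepsilon>0$, sublinearity and $p_i(e)<0$ give

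$$p_i(d+\varepsilon e)<p_i(d),\qquad p_i(-d)<p_i(-d-\varepsilon e).$$

Thus $G'+\varepsilon e\subseteq G$ and $H'+\varepsilon e\subseteq H$. Letting $\varepsilon\downarrow0$ yields $\operatorname{cl}G=G'$ and $\operatorname{cl}H=H'$. Conversely, $\operatorname{cl}G=G'$ forces $G\neq\emptyset$, since $0\in G'$. Therefore

$$\text{CCCQ}\iff C\text{ is open and }G\ne\emptyset, \tag{2}$$

and CCCQ implies CQ-1. Under SCCQ, (1) gives $\bar x-x^0\in G$, so CCCQ holds.

*Step 3: parts (iii)–(v).* If $I=\emptyset$, then $G=E$ and $K_\bullet=\emptyset$, and these parts are trivial. Let $I\ne\emptyset$. If $K_\bullet$ is weak\* closed and misses $0$, Theorem 3 gives a vector that is positive on $K_\bullet$. Its negative belongs to $G$. By (2) and Step 1, this proves (v).

Each $\partial_{\mathrm C}g_i(x^0)$ is convex. Hence $K_{\mathrm C}$ is the image of the compact set $\Delta\times\prod_{i\in I}\partial_{\mathrm C}g_i(x^0)$ under the continuous map $(u,\zeta)\mapsto\sum_{i\in I}u_i\zeta_i$, where $\Delta$ is the unit simplex of $\mathbb R^I$. So $K_{\mathrm C}$ is weak\* compact, and under LICCQ it misses $0$. This proves (iii) by the preceding paragraph, and (iv) because $K_{\mathrm M}\subseteq K_{\mathrm C}$.

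*Step 4: part (vii).* It suffices to show that

$$\operatorname{cl}D\subseteq\operatorname{cl}A\subseteq T\subseteq H'. \tag{3}$$

The choice $\alpha(t)=x^0+td$ gives $D\subseteq A$. The choice $\lambda_k=k$, $x_k=\alpha(1/k)$ for large $k$ gives $A\subseteq T$. Also, $T$ is closed, being the intersection over $r>0$ of the closures of $\{\lambda(x-x^0):\lambda>0,\ x\in S,\ \|x-x^0\|<r\}$.

For the last inclusion, suppose that $d\in T$ and $p_i(-d)<0$ for some $i\in I$. Take $x_k,\lambda_k$ as in the definition of $T$, and put $d_k=\lambda_k(x_k-x^0)$. Since $d\ne0$ and $x_k\to x^0$, we have $1/\lambda_k\to0$. Apply Lemma 5(a) with $v=-d$, $y=x_k$, $w=-d_k$ and $t=1/\lambda_k$, so that $y+tw=x^0$. For large $k$ we obtain

$$0=g_i(x^0)<g_i(x_k)\le0,$$

a contradiction.

*Step 5: part (ix).* By Lemma 5(b), $p_i(x-x^0)\le g_i(x)\le0$ for $x\in S$ and $i\in I$. The closed cone $G'$ therefore contains $S-x^0$, and hence contains $T$. Together with (3), this gives

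$$\operatorname{cl}D\subseteq\operatorname{cl}A\subseteq T\subseteq G', \tag{4}$$

so ZCCQ ⟹ KTCCQ ⟹ ACCQ.

Finally, assume CCCQ and let $d\in G\setminus\{0\}$. For small $t>0$, the point $x^0+td$ satisfies the active constraints by Lemma 5(a), satisfies the inactive ones by continuity, and lies in the open set $C$. Thus $d\in D$. Since $G$ is open and $E\ne\{0\}$, the set $G\setminus\{0\}$ is dense in $G$. Hence $G'=\operatorname{cl}G\subseteq\operatorname{cl}D$, and (4) gives ZCCQ. □

The convention $E\neq\{0\}$, left implicit in [1], is needed only in the last paragraph of the proof. It cannot be dropped: if $E=\{0\}$ and $I=\emptyset$, then CCCQ holds but $D$ is empty.

The parts that involve only Clarke's gradient, namely (i), (iii), (vii) and (ix), use nothing beyond Theorem 1, Lemma 5 and separation. Asplund space theory enters only through Lemma 4 and the inclusion $\partial_{\mathrm M}\subseteq\partial_{\mathrm C}$. The deepest result quoted is Theorem 2(b), on which the proof in [1] also relies. Lemma 4 further supplies a point needed in part (ii), where [1] appeals to the weak\* compactness argument of part (i), although $\partial_{\mathrm M}g_i(x^0)$ need not be weak\* compact.
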